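\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{Square-Root Memory for the Online\\ Multi-Dimensional Slope Change Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online slope change detector refits a broken line after every observation and raises an alarm when this fit is much better than a single line. Narula and Dey compute the least-squares fit, with a continuous breakpoint shared by $J$ dimensions, from all $T$ observations. We ask how much of the past the detector has to remember. For a change in mean, polylogarithmic memory is known to suffice. We prove that for a change in slope the answer is $\sqrt T$, up to logarithmic factors, for every fixed $J$ and in both the dense and the sparse setting. We give a deterministic algorithm that returns the exact optimal breakpoint and the exact alarm time on every input. Under Gaussian noise it stores $\tilde O(\sqrt T)$ numbers and uses $\tilde O(\sqrt T)$ amortized operations per observation, in expectation. A matching lower bound on memory holds for all algorithms, including randomized ones with unlimited running time. More generally, the memory needed to report the detection statistic within $\varepsilon$ is $\min\{\sqrt T,\varepsilon^{-1/3}\}$, up to logarithmic factors.
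\end{abstract}

\section{Introduction}

In many monitoring tasks, several signals arrive together and a common event may bend their trends at an unknown time \cite{cao}. The generalized likelihood ratio detector \cite{siegmund} then solves a fitting problem after each observation. Narula and Dey \cite{nd} solve this problem exactly, and they note that their least-squares algorithm is fast enough to be rerun at every step. A rerun reads the whole history. This raises the question of which part of the history can be discarded without changing any later answer.

\subsection{Problem formulation}

Fix $J\geq1$ and $k\in[J]$. Observations $y_1,y_2,\ldots\in\R^J$ arrive at the times $1,2,\ldots$. At time $T\geq4$, the least-squares slope change problem of \cite{nd} is
\begin{equation}\label{eq:problem}
\textup{OPT}_{2,k}=\min\Big\{\sum_{l\leq T}|y_l-\alpha-\beta l-\delta(l-z)_+|^2:\ \alpha,\beta,\delta\in\R^J,\ \|\delta\|_0\leq k,\ z\in[2,T-1]\Big\},
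\end{equation}
where $|\cdot|$ is the Euclidean norm. The problem is dense if $k=J$ and sparse otherwise. The \emph{statistic} $\lambda_T:=(\textup{OPT}_{2,0}-\textup{OPT}_{2,k})^{1/2}$ measures the improvement over single lines. Given a threshold $b\geq1$, the \emph{alarm time} is the first $T$ with $\lambda_T>b$.

Let $M_T$ project $\R^T$ onto the orthogonal complement of the affine sequences. Put $h(z):=((l-z)_+)_{l\leq T}$, $w_T(z):=M_Th(z)$, $\varphi_T(z):=|w_T(z)|$, and $\nu_T(z):=\sum_{l\leq T}w_T(z)_l\,y_l\in\R^J$. For $\xi\in\R^J$, let $\|\xi\|$ be the largest value of $u\cdot\xi$ over unit vectors $u$ with at most $k$ nonzero entries. By \cite[Sections 3.2 and 4.1]{nd},
\begin{equation}\label{eq:stat}
\lambda_T=\max_{z\in[2,T-1]}g_T(z),\qquad g_T(z):=\|\nu_T(z)\|/\varphi_T(z),
\end{equation}
and the maximizers are the optimal breakpoints. We measure memory under the \emph{null model} $y_l=\alpha+\beta l+\omega_l$, where $\alpha,\beta$ are unknown and the $\omega_l$ are independent $N(0,I_J)$ vectors. In this model a detector runs for a long time, and the usual thresholds for a horizon $T$ have order $\sqrt{\log T}$.

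\subsection{Related literature}

\paragraph{Changes in mean.} The FOCuS algorithm \cite{focus} computes the exact statistic for a change in mean from $O(\log T)$ candidate times in expectation. These are vertices of the convex hull of a random walk. The count remains polylogarithmic in every fixed dimension \cite{mdfocus}. We take the idea of pruning by a convex hull from these works, and we merge blocks as in the logarithmic method of \cite{bentley}.

\paragraph{Changes in slope.} The detector of \cite{cao} limits its memory by searching a recent window, and that of \cite{floc} uses constant memory with a different statistic. Neither computes \eqref{eq:stat}. Functional pruning is used for several slope changes in \cite{cpop}. We know of no earlier method that computes \eqref{eq:stat} with sublinear memory, and of no earlier lower bound on memory.

\paragraph{Integrated random walks.} Sinai \cite{sinai} showed, in work on the Burgers equation, that an integrated Brownian motion with a parabolic drift touches its convex hull on a set of dimension $1/2$. This is the source of our exponent. We use the persistence estimate of Dembo, Ding and Gao \cite{ddg}, and we remove drifts by a change of measure as in \cite{aurzada}. Our lower bound uses none of these results.

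\section{Main complexity results}

Throughout, $\Lambda:=\log T$. The positive constants $c$ and $C$, and those hidden in $O(\cdot)$, depend only on $J$ and may change from line to line. The notation $\tilde O$ also hides powers of $\Lambda$ and $b$. As in \cite{nd}, a quadratic root computation or a comparison counts as one operation.

\begin{definition}
A \emph{monitor} reads the observations once, in order, and reports a number at each time $T\geq4$. It is \emph{exact with threshold $b$} if, on every input, it stops at the alarm time and, at every earlier time, reports $\lambda_T$ and an optimal solution of \eqref{eq:problem}.
\end{definition}

\subsection{Memory complexity}

\begin{theorem}\label{thm:exact}
For every $b\geq1$ there is a deterministic monitor that is exact with threshold $b$. Under the null model, it stores $O(b^2\sqrt T\,\Lambda^{2J+1})$ numbers at time $T$ and performs $O(b^2T^{3/2}\Lambda^{2J+1})$ operations up to time $T$, in expectation.
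\end{theorem}

\begin{theorem}\label{thm:approx}
For every $b\geq1$ and $\varepsilon\in(0,1]$ there is a deterministic monitor whose report lies in $[\lambda_T-\varepsilon,\lambda_T]$ whenever $\lambda_t\leq b$ for all $t\leq T$. Under the null model, it stores $O(b^{7/3}\min\{\sqrt T,\varepsilon^{-1/3}\}\Lambda^{2J+1})$ numbers at time $T$, in expectation.
\end{theorem}

Both memory bounds remain valid if each of $y_1,\ldots,y_T$ is perturbed arbitrarily by at most $b/\sqrt T$.

\begin{theorem}\label{thm:lower}
Let $T$ be large and $\varepsilon\in(0,1]$. Consider any monitor, possibly randomized, whose memory at time $\lfloor T/2\rfloor$ has at most $2^\mu$ states, where
$$\mu\leq c\min\{\sqrt T,\varepsilon^{-1/3}\}/\Lambda-6.$$
Under the null model, with probability at least $\Lambda^{-C}$, its report at time $T$ differs from $\lambda_T$ by more than $\varepsilon$ although $\lambda_t\leq C\sqrt\Lambda$ for all $t\leq T$. This probability is at least $1/3$ if a suitable slope change, of Euclidean norm $O(\sqrt{\log\Lambda})$, is added to the data.
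\end{theorem}

An optimal solution determines the statistic through $\lambda_T=|\delta^\star|\varphi_T(z^\star)$. Hence Theorem~\ref{thm:lower} also applies to monitors that return the fit.

\begin{remark}
The bounds match when memory is counted in bits. Let $b=C\sqrt\Lambda$ and $T^{-10}\leq\varepsilon\leq1$, and let $|\alpha|,|\beta|$ be polynomially bounded. Rounding the observations to multiples of $\varepsilon/T$ changes each $\lambda_t$ by $o(\varepsilon)$. Our monitors then store rational numbers with $O(\Lambda)$ bits each. Conversely, by Markov's inequality, Theorem~\ref{thm:lower} extends to expected memory at the cost of a factor $\Lambda^{O(1)}$.
\end{remark}

\begin{table}[htbp]
\centering
\caption{Expected memory under the null model for fixed $J$, up to logarithmic factors.}
\begin{tabular}{l|c|c}
\hline
& \textbf{Sufficient} & \textbf{Necessary}\\
\hline
Mean change, exact \cite{focus,mdfocus} & $1$ & $1$\\
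Slope change, by rerunning \cite{nd} & $T$ & --\\
Slope change, exact & $\sqrt T$ & $\sqrt T$\\
Slope change, within $\varepsilon\geq T^{-3/2}$ & $\varepsilon^{-1/3}$ & $\varepsilon^{-1/3}$\\
\hline
\end{tabular}
\end{table}

\subsection{Outline of the proofs}

\paragraph{Step 1: bounded curvature.} At an optimal breakpoint, some projection $u\cdot\nu_T$ is touched from above by $\lambda_T\varphi_T$. Before the alarm, future observations can bend either curve only by a bounded amount. So a time that is ever optimal must already be touched from above by a parabola of known curvature.

\paragraph{Step 2: pruning.} We divide the past into $O(\log T)$ blocks and keep only the times that pass this test in their block. For an approximate answer, we apply the test to a subgrid of the block.

\paragraph{Step 3: counting the survivors.} Under the null model, $\nu_T$ is an integrated random walk up to a smooth term. A surviving time forces this walk to stay low on both sides. In a block of size $H$, each side does so with probability about $H^{-1/4}$, which leaves about $\sqrt H$ survivors.

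\paragraph{Step 4: spreading the breakpoint.} Fix the first half of the data. The second half shifts the slope of $\nu_T$ by about $\sqrt T$, while optimality at a given time determines that slope up to $\tilde O(1)$. Hence independent futures lead to about $\sqrt T$ different optimal breakpoints.

\paragraph{Step 5: counting the states.} Each of these breakpoints reveals an independent local feature of the first half. One memory state is therefore compatible with an exponentially small set of pasts.

\medskip
Section~\ref{sec:upper} carries out Steps 1 to 3, and Section~\ref{sec:lower} carries out Steps 4 and 5.

\section{Square-Root Memory: Upper Bound}\label{sec:upper}

\subsection{Preliminaries}

Let $\hat y_T(\cdot)$ be the least-squares line of the first $T$ observations. Since $(l-z)_+-(z-l)_+$ is affine in $l$,
\begin{equation}\label{eq:nu}
\nu_T(z)=\sum_{l\leq z}(y_l-\hat y_T(l))(z-l).
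\end{equation}
We use this formula to define $\nu_T(z)$ for $z>T-1$ as well. Thus $\nu_T$ is piecewise linear, $\nu_T(T)=0$, and the slope of $\nu_T$ jumps by $y_l-\hat y_T(l)$ at the integer $l$. Primes denote right derivatives.

\begin{lemma}\label{lem:geom}
Let $z\in[2,T-1]$ and $s:=\min\{z-1,T-z\}$.
\begin{enumerate}
\item[(a)] $cs^{3/2}\leq\varphi_T(z)\leq Cs^{3/2}$ and $|\varphi_T'(z)|\leq|w_T'(z)|\leq\sqrt{2s}$.
\item[(b)] Between integers, $0\leq\varphi_T''\leq C/\sqrt s$. At an integer $z$, the jump of $\varphi_T'$ lies in $[-CT/\varphi_T(z),0]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $w=w_T$. (a) The vector $w(z)$ is the projection of both $((l-z)_+)_l$ and $((z-l)_+)_l$, which gives the upper bound. Likewise, with $i=\lfloor z\rfloor$, we have $w'(z)=-M_T\1_{l>i}=M_T\1_{l\leq i}$, so $|w'(z)|^2\leq\min\{i,T-i\}\leq2s$. For the lower bound, let $m:=\max\{1,\lfloor s/2\rfloor\}$ and take $m$ consecutive integers $l$ with $|l-z|\leq m/2$. The triples $(l-m,l,l+m)$ are disjoint and lie in $[T]$. On each of them, the second difference of $w(z)$ is $m-|l-z|\geq m/2$. Hence $|w(z)|^2\geq m^3/24$.

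(b) Between integers, $w$ is affine in $z$, so $0\leq|w|''\leq|w'|^2/|w|$. At an integer $i$, the jump of $\varphi_T'$ is $w(i)_i/\varphi_T(i)$, and $|w(i)_i|\leq CT$. The sequence $w(i)$ is convex, nonzero, and affine on each side of $i$. It is orthogonal to all affine sequences, so it is not monotone and its minimum is negative. Hence the minimum is attained at position $i$.
\end{proof}

\begin{lemma}\label{lem:stable}
\begin{enumerate}
\item[(a)] $\lambda_T^2\leq\lambda_{T-1}^2+g_T(T-1)^2$ for $T\geq5$.
\item[(b)] Let $n\geq4$ be even, $T\geq n$, and $\lambda_n,\lambda_T\leq2b$. Then $|\hat y_T(l)-\hat y_n(l)|\leq Cb/\sqrt n$ for $1\leq l\leq2n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $z$ and the $k$ dimensions that change slope. Their gain is the error of single lines minus the error of broken lines. A breakpoint at $T-1$ fits $y_T$ exactly, so the first error grows by at most $g_T(T-1)^2$ from time $T-1$ to time $T$. The second error at time $T$ is at least its value at time $T-1$ for the breakpoint $\min\{z,T-2\}$.

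(b) Let $\ell:=\hat y_n-\hat y_T$. For $z\in\{n/2,n\}$, formula \eqref{eq:nu} gives $\binom z2\ell(\frac{z+1}3)=\nu_T(z)-\nu_n(z)$. By Lemma~\ref{lem:geom}(a), the right side is $O(bn^{3/2})$. So the affine function $\ell$ is $O(b/\sqrt n)$ at two points of $[1,n]$ at distance $n/6$.
\end{proof}

\subsection{The monitor}

An \emph{epoch} is a set $[n,2n)\cap\Z$ with $n\in\{4,8,16,\ldots\}$. A \emph{block} is a set $B=[aH,(a+1)H)\cap\Z$ contained in an epoch, where $a$ is an integer and the size $H$ is a power of two. It is \emph{mature} at time $T$ if $T\geq(a+2)H$. In that case $s\geq H/2$ on $[aH,(a+1)H]$, so by Lemma~\ref{lem:geom},
\begin{equation}\label{eq:concave}
\varphi_T(z)-Cz^2/\sqrt H\quad\text{is concave on }[aH,(a+1)H].
\end{equation}
The maximal mature blocks are disjoint and cover $\{4,\ldots,T-2\}$. There are at most three of each size. Indeed, such a block is either a whole epoch or has an immature parent, and in the second case $(a+1)H\in(T-3H,T-H]$.

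Let $B$ lie in the epoch $[n,2n)$, let $L\leq H$ be a power of two, and put $B_L:=B\cap L\Z$. Let $\kappa_H:=C_0b/\sqrt H$, where $C_0$ is a large constant. We call $i\in B_L$ \emph{exposed} if there are $u\in\R^J$ with $\max_j|u_j|=1$ and $v\in\R$ such that
\begin{equation}\label{eq:test}
u\cdot(\nu_n(i')-\nu_n(i))\leq v(i'-i)+\kappa_H(i'-i)^2\qquad\text{for all }i'\in B_L.
\end{equation}
Let $E_L(B)$ be the set of exposed points. It always contains the first point of $B$.

\paragraph{Stored data.} The monitor has a resolution $R$, which is a power of two or $\infty$. Let $I(z):=\sum_{l\leq z}y_l(z-l)$. The \emph{record} of a time $i$ is $(i,I(i),I(i+1))$. The monitor stores
\begin{itemize}
\item the sums $\sum_ly_l$ and $\sum_lly_l$, and the line $\hat y_n$ of each epoch;
\item the records of the times in no mature block;
\item the records of $E_L(B)$, for each maximal mature block $B$ and each $L$ with $\max\{1,H/R\}\leq L\leq H$.
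\end{itemize}
By \eqref{eq:nu}, the record of $i$ gives $\nu_T$ and $\nu_n$ on $[i,i+1]$ in $O(1)$ operations. The report $\hat\lambda_T$ is the maximum of $g_T$ over the sets $[i,i+1]\cap[2,T-1]$ with $i$ stored. Each of these maximizations takes $O(1)$ operations by \cite[Lemma 4]{nd}, applied to every support.

\paragraph{Merging.} When a block $B$ of size $H\geq2$ matures, its two halves are maximal mature blocks. The set $E_H(B)$ is the first point of $B$. For $L<H$, the set $E_L(B)$ lies in the union of the sets $E_L$ of the halves, since $\kappa_H\leq\kappa_{H/2}$. Condition \eqref{eq:test} says that $i$ maximizes a function $u\cdot\nu_n(i')-\kappa_Hi'^2-v'i'$ over $B_L$. Every maximizer of such a function is exposed and so lies in the union. It therefore suffices to test \eqref{eq:test} with $i'$ in the union. If the union has $N$ points, one test consists of $2J$ linear programs of fixed dimension and takes $O(N)$ operations \cite{megiddo}.

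\begin{lemma}\label{lem:exposed}
Suppose that $\lambda_t\leq2b$ for all $t\leq T$, and let $B$ be mature at time $T$.
\begin{enumerate}
\item[(a)] If $z$ is an optimal breakpoint at time $T$ and $\lfloor z\rfloor\in B$, then $\lfloor z\rfloor\in E_1(B)$.
\item[(b)] If $z$ maximizes $g_T$ over $B_L$, then $z\in E_L(B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $L=1$ in case (a). Let $i:=\lfloor z\rfloor$, $\lambda:=g_T(z)\leq2b$, and $v:=\lambda\varphi_T'(z)$. Let $u$ be a unit vector attaining $\|\nu_T(z)\|$. For $i'\in B_L$, maximality and \eqref{eq:concave} give
$$u\cdot\nu_T(i')\leq\lambda\varphi_T(i')\leq u\cdot\nu_T(z)+v(i'-z)+CbH^{-1/2}(i'-z)^2.$$
If $z\neq i$, we are in case (a), and the nonpositive function $u\cdot\nu_T-\lambda\varphi_T$ is differentiable and zero at $z$. Then $u\cdot\nu_T$ has slope $v$ on $[i,i+1]$. So in all cases $u\cdot\nu_T(z)-vz=u\cdot\nu_T(i)-vi$. Since $|i'-z|\leq2|i'-i|$ for $i'\neq i$, we obtain
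$$u\cdot(\nu_T(i')-\nu_T(i))\leq v(i'-i)+CbH^{-1/2}(i'-i)^2.$$
By Lemma~\ref{lem:stable}(b), the slope jumps of $\nu_n-\nu_T$ on $B$ are $O(b/\sqrt H)$. Replacing $\nu_T$ by $\nu_n$ thus changes only $v$ and $C$. Dividing by $\max_j|u_j|\geq J^{-1/2}$ gives \eqref{eq:test} if $C_0$ is large enough.
\end{proof}

\begin{lemma}\label{lem:accuracy}
Suppose that $\lambda_t\leq2b$ for all $t\leq T$. Then $\lambda_T-CbR^{-3/2}\leq\hat\lambda_T\leq\lambda_T$. If $R=\infty$, the monitor finds an optimal breakpoint.
\end{lemma}

\begin{proof}
Clearly $\hat\lambda_T\leq\lambda_T$. Let $z$ be optimal. If $\lfloor z\rfloor$ lies in no mature block, or its maximal mature block has size $H\leq R$, then $\lfloor z\rfloor$ is stored, by Lemma~\ref{lem:exposed}(a) in the second case.

Otherwise let $B$ be this block, let $L:=H/R$, and choose $p\in B_L$ with $z\in[p,t]$, where $t:=p+L$. By Lemma~\ref{lem:exposed}(b), $g_T\leq\hat\lambda_T$ on $B_L$. The first integer after $B$ is stored too. Hence $g_T(p),g_T(t)\leq\hat\lambda_T$.

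Since $\lambda_t\leq2b$, we have $|\nu_t|\leq CbL^{3/2}$ on $[p,t]$. The slope jumps of $\nu_T-\nu_t$ on this interval are $O(b/\sqrt H)$, by two applications of Lemma~\ref{lem:stable}(b). So $\nu_T$ is within $CbL^{3/2}$ of its chord on $[p,t]$. By \eqref{eq:concave}, the chord of $\varphi_T$ exceeds $\varphi_T$ by at most $CL^2/\sqrt H$. Therefore
$$\lambda_T\varphi_T(z)=\|\nu_T(z)\|\leq\hat\lambda_T\big(\varphi_T(z)+CL^2/\sqrt H\big)+CbL^{3/2}.$$
Dividing by $\varphi_T(z)\geq cH^{3/2}$ proves the claim.
\end{proof}

\subsection{The number of exposed points}

For independent $N(0,1)$ variables $\zeta_l$, let $W(d):=\sum_{l=1}^{d-1}(d-l)\zeta_l$ and $p_m:=\Pp(W(d)\leq0\text{ for all }d\leq m)$. Dembo, Ding and Gao \cite{ddg} proved that
\begin{equation}\label{eq:ddg}
cm^{-1/4}\leq p_m\leq Cm^{-1/4}\qquad\text{for all }m\geq1.
\end{equation}

\begin{lemma}\label{lem:persist}
Let $t\geq2$ be an integer, let $0<m\leq T$, and let $C_1$ be a constant. Then
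$$\Pp\big(W(d)\leq t^{3/2}+\sqrt t\,d+C_1d^{3/2}/\Lambda\text{ for all }1\leq d\leq m\big)\leq C(t/m)^{1/4}.$$
\end{lemma}

\begin{proof}
We may assume that $m>t$ is an integer. Let $\mathcal A$ be the event in the statement with $C_1=0$. We have $W(t+d)=W(t)+d\sum_{l\leq t}\zeta_l+\tilde W(d)$, where $\tilde W$ is a copy of $W$ independent of $\zeta_1,\ldots,\zeta_t$. The three events
$$\{W(d)\leq0\text{ for all }d\leq t\},\qquad\{W(t)\leq-t^{3/2}\},\qquad\Big\{\sum_{l\leq t}\zeta_l\leq-\sqrt t\Big\}$$
are decreasing in every $\zeta_l$, and the last two have probability at least $c$. By Harris's inequality, all three hold with probability at least $cp_t$. If also $\tilde W$ satisfies $\mathcal A$, then $W\leq0$ up to time $t+m$. Hence $\Pp(\mathcal A)\leq Cp_{t+m}/p_t\leq C(t/m)^{1/4}$ by \eqref{eq:ddg}.

For general $C_1$, let $f_l:=C/(\Lambda\sqrt l)$ for $l\leq m$, with $C$ so large that $\sum_{l<d}(d-l)f_l\geq C_1d^{3/2}/\Lambda$ for $d\geq2$. The event in the statement implies $\zeta-f\in\mathcal A$, and $|f|^2=O(1/\Lambda)$. H\"older's inequality with exponent $q:=\Lambda+1$, applied to the Gaussian likelihood ratio, gives
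$$\Pp(\zeta-f\in\mathcal A)\leq\Pp(\mathcal A)^{1-1/q}e^{(q-1)|f|^2/2}\leq C(t/m)^{1/4},$$
because $m^{1/q}\leq e$.
\end{proof}

Let $\Omega$ be the event that $|\sum_{l\in F}\omega_l|\leq C\sqrt{\Lambda|F|}$ for every interval $F\subseteq[T]$. For large $C$, its complement has probability at most $T^{-3}$. On $\Omega$, summation by parts shows that the least-squares line of $\omega_1,\ldots,\omega_n$ is $O(\sqrt{\Lambda/n})$ on $[1,2n]$ for every $n\leq T$.

\begin{lemma}\label{lem:count}
Let the data follow the null model, with each observation perturbed by at most $b/\sqrt T$. For every block $B$ that is mature at time $T$ and every $L$,
$$\E\big[|E_L(B)|\1_\Omega\big]\leq Cb^2\Lambda^{(3J+1)/2}\sqrt{H/L}.$$
\end{lemma}

\begin{proof}
Let $\Theta:=b+\sqrt\Lambda$ and assume $\Omega$. On $B$, we have $y_l-\hat y_n(l)=\omega_l+O(\Theta/\sqrt H)$. So the slope of $\nu_n$ varies by $O(\Theta\sqrt d)$ over any $d$ steps in $B$.

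Fix $i\in B_L$ at distance $d_0\geq L$ from the nearer end of $B_L$, and suppose that \eqref{eq:test} holds. Dividing by $|u|\geq1$, we may assume $|u|=1$. Taking $i'=i\pm L$ gives $|v-u\cdot\nu_n'(i)|\leq C\Theta\sqrt L$. Between consecutive points of $B_L$, the function $\nu_n$ is within $C\Theta L^{3/2}$ of its chord. Hence, for all integers $1\leq d\leq d_0$,
$$u\cdot\big(\nu_n(i\pm d)-\nu_n(i)\mp d\,\nu_n'(i)\big)\leq C\Theta\big(L^{3/2}+\sqrt L\,d+d^2/\sqrt H\big).$$
The vector in parentheses on the left equals $W^\pm(d):=\sum_{l=1}^{d-1}(d-l)\omega_{i\pm l}$, up to an error $O(\Theta d+\Theta d^2/\sqrt H)$.

Let $m:=\min\{d_0,H/(\Theta\Lambda)^2\}$, so that $\Theta d^2/\sqrt H\leq d^{3/2}/\Lambda$ for $d\leq m$. Fix a $\Lambda^{-3/2}$-net of the unit sphere with $O(\Lambda^{3(J-1)/2})$ points, and let $u'$ be a net point nearest to $u$. Since $|W^\pm(d)|\leq C\sqrt\Lambda\,d^{3/2}$, we obtain, with $t:=\lceil C\Theta^2L\rceil$,
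$$u'\cdot W^\pm(d)\leq t^{3/2}+\sqrt t\,d+Cd^{3/2}/\Lambda\qquad\text{for all }d\leq m\text{ and both signs}.$$
For a fixed $u'$, the two walks are independent copies of $W$. By Lemma~\ref{lem:persist} and a union bound over the net,
$$\Pp(i\in E_L(B),\ \Omega)\leq C\Lambda^{3(J-1)/2}\,\Theta\Big(\sqrt{L/d_0}+\Theta\Lambda\sqrt{L/H}\Big).$$
Each value $d_0\in\{L,2L,\ldots\}$ occurs at most twice. We sum over the $H/L$ points, add the two ends of $B_L$, and use $\Theta^2\leq4b^2\Lambda$.
\end{proof}

\paragraph{Memory count.} For each maximal mature block, the sum of $\sqrt{H/L}$ over the stored values of $L$ is $O(\sqrt{\min\{H,R\}})$. There are at most three such blocks of each size, and the complement of $\Omega$ contributes $O(1)$. So the expected number of records is $O(b^2\Lambda^{2J+1}\sqrt{\min\{T,R\}})$. Taking $R$ of order $(b/\varepsilon)^{2/3}$ and applying Lemma~\ref{lem:accuracy} proves Theorem~\ref{thm:approx}.

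\paragraph{Recovering the solution.} For Theorem~\ref{thm:exact}, take $R=\infty$ and stop as soon as $\hat\lambda_T>b$. Suppose that $\lambda_t\leq b$ for all $t<T$. The time $T-1$ is stored, so if $g_T(T-1)>b$, the monitor stops correctly. Otherwise $\lambda_T\leq2b$ by Lemma~\ref{lem:stable}(a). Lemma~\ref{lem:accuracy} then gives $\hat\lambda_T=\lambda_T$ and an optimal $z^\star$. On the $k$ largest coordinates of $\nu_T(z^\star)$ in absolute value, $\delta^\star$ equals $\nu_T(z^\star)/\varphi_T(z^\star)^2$, and elsewhere it is zero. The stored sums then give $\alpha^\star$ and $\beta^\star$ \cite[Lemma 3]{nd}.

\paragraph{Operation count.} A report takes $O(1)$ operations per record. Merging $N$ records into a block of size $H$ takes $O(N^2)=O(HN)$ operations, and at most $T/H$ blocks of size $H$ mature up to time $T$. Lemma~\ref{lem:count} now gives the total in Theorem~\ref{thm:exact}. \qed

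\section{Square-Root Memory: Lower Bound}\label{sec:lower}

In this section $T$ is large, $n:=\lfloor T/2\rfloor$, and $\alpha=\beta=0$. We drop the subscript $T$ from $\nu$, $\varphi$, $w$, and $g$. We call $y_1,\ldots,y_n$ the \emph{past} and the remaining observations the \emph{future}.

\subsection{A weak slope change}

Let $e(z):=w(z)/\varphi(z)$ and $A:=C_2\sqrt{\log\Lambda}$, where $C_2$ is a large constant. Let $\Pp_A$ be the law obtained from the null model by adding $Ae(T/4)$ to the first dimension. This signal is a broken line with entries $O(A/\sqrt T)$. Let $Z:=[T/8,3T/8]$. We call the data \emph{typical} if $\Omega$ holds, $\lambda_t\leq C\sqrt\Lambda$ for all $t\leq T$, $\lambda_T\geq1$, and all optimal breakpoints at time $T$ lie in $Z$.

\begin{lemma}\label{lem:typical}
Under $\Pp_A$, the data are typical with probability $1-o(1)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:geom}(a), $|e'(z)|\leq C/s$, so $e$ is a piecewise smooth curve of length $O(\Lambda)$ on the unit sphere. For a standard Gaussian vector $\zeta$ and such a curve of length $\ell$, Rice's upcrossing formula gives $\Pp(\max_z|\zeta\cdot e(z)|>x)\leq(2+\ell/\pi)e^{-x^2/2}$ (see \cite{davies}). So, with probability $1-o(1)$, the noise contributes at most $2\sqrt{J\log\Lambda}$ to $g$ at every $z$. The same bound, applied at each time $t\leq T$, shows that the noise contributes at most $3\sqrt{J\Lambda}$ to every $\lambda_t$. The signal contributes at most $A$.

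If $z\notin Z$, then $w(z)$ is affine on $Z\cap\Z$. By the proof of Lemma~\ref{lem:geom}(a), the restriction of $w(T/4)$ to $Z\cap\Z$ has distance at least $cT^{3/2}$ from the affine sequences. Hence $|e(z)\cdot e(T/4)|\leq1-c$. For large $C_2$, this gives $g(T/4)>\max\{1,g(z)\}$ for all $z\notin Z$.
\end{proof}

\subsection{Spreading the breakpoint}

Fix an integer $L$ with $1\leq L\leq T/\Lambda$. The \emph{cells} are the intervals $Z_a:=[aL+\frac12,(a+1)L+\frac12)$, $a\in\Z$, that meet $Z$.

\begin{lemma}\label{lem:spread}
Fix a cell $Z_a$ and any past. Conditionally on this past, the probability that the data are typical and have an optimal breakpoint in $Z_a$ is at most $C\sqrt{L\Lambda/T}$.
\end{lemma}

\begin{proof}
Let $i:=aL$, so that $T/9\leq i\leq2T/5$. Suppose that the data are typical and that $z\in Z_a$ is optimal. The slope jumps of $\nu$ are $\omega_l+O(\sqrt{\Lambda/T})$. Hence $|\nu'|=O(\sqrt{\Lambda T})$, and $\nu'$ varies by $O(\sqrt{\Lambda L})$ on $[i,z]$. By Lemma~\ref{lem:geom}, on $[i,z]$ the function $\varphi$ has order $T^{3/2}$, $|\varphi'|=O(\sqrt T)$, and $\varphi'$ varies by $O(L/\sqrt T)$.

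Let $S$ be a support attaining $\|\nu(z)\|$, and let $\nu_S$ be $\nu$ with the other coordinates set to zero. Put $u(x):=\nu_S(x)/|\nu_S(x)|$ and $\lambda(x):=|\nu_S(x)|/\varphi(x)$. The function $u(z)\cdot\nu-\lambda(z)\varphi$ has a maximum at $z$, and its two one-sided derivatives there differ by $O(\sqrt\Lambda)$. Therefore
$$|u(z)\cdot\nu'(z)-\lambda(z)\varphi'(z)|\leq C\sqrt\Lambda.$$
Since $1\leq\lambda(z)\leq C\sqrt\Lambda$, both $u$ and $\lambda$ vary by $O(\sqrt\Lambda\,L/T)$ on $[i,z]$. Using $L\Lambda\leq T$, we conclude that
\begin{equation}\label{eq:first}
|u(i)\cdot\nu'(i)-\lambda(i)\varphi'(i)|\leq C\sqrt{\Lambda L}.
\end{equation}

For fixed $S$, the quantities $u(i)$ and $\lambda(i)$ are functions of $\nu(i)$. Given the past and $\nu(i)$, the vector $\nu'(i)$ is Gaussian with covariance $\sigma^2I_J$, where
$$\sigma^2=\min_{\theta\in\R}\ \sum_{l>n}f_l^2,\qquad f:=M_T(\1_{l>i}+\theta h(i)).$$
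The sequence $f$ equals an affine function $\ell_1$ for $l\leq i$ and an affine function $\ell_2$ for $l>i$, with $\ell_2(i)-\ell_1(i)=1$. Let $m_1$ and $m_2$ be the maxima of $|\ell_1|$ and $|\ell_2|$ on $[1,T]$. Since $f$ is orthogonal to $\ell_1$,
$$cTm_1^2\leq\sum_{l\leq i}\ell_1(l)^2=-\sum_{l>i}\ell_1(l)\ell_2(l)\leq Tm_1m_2.$$
Thus $1\leq m_1+m_2\leq Cm_2$, and $\sum_{l>n}f_l^2\geq cTm_2^2\geq cT$. So \eqref{eq:first} has probability $O(\sqrt{\Lambda L/T})$. There are at most $2^J$ choices of $S$.
\end{proof}

\subsection{Counting the states}

Let $\gamma$ be the standard Gaussian measure on $\R^J$. The next lemma says that a point is much less likely to lie just inside a convex set than outside it.

\begin{lemma}\label{lem:shell}
Let $K\subseteq\R^J$ be closed and convex, let $Q\geq1$, and let $0<\rho\leq1/Q$. Let $K^\partial$ be the set of $\xi\in K\cap[-Q,Q]^J$ that leave $K$ when some coordinate is increased or decreased by $\rho$. Then $\gamma(K^\partial)\leq C\rho Q\,\gamma(\R^J\setminus K)$.
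\end{lemma}

\begin{proof}
Fix one of the $2J$ directions and a line in this direction. The line meets $K$ in an interval, so the points that leave $K$ form a set of length at most $\rho$. If $x\in[-Q,Q]$ is such a point, then $[x+\rho,x+\rho+1/Q]$ lies outside $K$. On this interval, the Gaussian density is at least $e^{-4}$ times its value at $x$. Integrate over the lines and sum over the directions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let
$$L:=\lceil C_3T\varepsilon^{2/3}\Lambda^{1/3}\rceil,\qquad r:=\big\lfloor c_1\sqrt{T/(L\Lambda)}\big\rfloor,$$
where $C_3$ is large and $c_1$ is small. For a suitable $c$, the hypothesis gives $0\leq\mu\leq r-5$. In particular, $r\geq5$ and $L\leq T/\Lambda$. Suppose that the report at time $T$ is within $\varepsilon$ of $\lambda_T$ with $\Pp_A$-probability at least $1/2$. By fixing the random bits, we may assume that the monitor is deterministic. Its report is then a function of its state at time $n$ and of the future.

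\emph{Many cells are visited.} Draw one past and $r$ independent futures from $\Pp_A$. Call a future \emph{good} if, together with the past, it gives typical data and a report within $\varepsilon$. A good future \emph{visits} the cell that contains its smallest optimal breakpoint. By Lemma~\ref{lem:typical}, the expected number of good futures is at least $r/3$. By Lemma~\ref{lem:spread}, the expected number of pairs of good futures that visit the same cell is at most $Cr^2\sqrt{L\Lambda/T}\leq r/12$. So the number of visited cells has expectation at least $r/4$, and it never exceeds $r$. With probability at least $1/8$, it is therefore at least $r/8$. In that case, for some residue $o\in\{0,1,2\}$, at least $r/24$ visited cells $Z_a$ have $a\equiv o\pmod3$. Call this event $\mathcal V_o$. We have $\sum_o\Pp_A(\mathcal V_o)\geq1/8$.

\emph{Each cell has its own Gaussian coordinate.} Fix $o$, and consider only the cells with $a\equiv o\pmod3$. Let $\1_a\in\R^T$ be the indicator of $\{aL+1,\ldots,(a+1)L\}$, and put
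$$\psi_a:=(6L)^{-1/2}(\1_{a-1}-2\cdot\1_a+\1_{a+1}),\qquad\xi_a:=\sum_l(\psi_a)_l\,\omega_l\in\R^J.$$
The vectors $\psi_a$ are orthonormal, supported in the past, and orthogonal to the affine sequences. So the $\xi_a$ are independent with law $\gamma$. They are also independent of the futures and of the remaining component of the past, on which we now condition. Let
$$\chi_a(z):=\psi_a\cdot h(z)=(6L)^{-1/2}\sum_{l=aL+1}^{(a+1)L}(L-|z-l|)_+.$$
This function is at least $L^{3/2}/(2\sqrt6)$ on $Z_a$ and vanishes on the other cells under consideration. Hence, for the $q$th future,
$$\nu(z)=\nu_q^\circ(z)+\chi_a(z)\xi_a\qquad\text{for }z\in Z_a,$$
where $\nu_q^\circ$ is fixed by the conditioning.

\emph{One state fits few pasts.} Fix a state and a set $\Gamma\subseteq[r]$. Let $\hat\lambda_q$ be the report produced from this state and the $q$th future. Define the closed convex sets
$$K_a:=\big\{\xi\in\R^J:\ \|\nu_q^\circ(z)+\chi_a(z)\xi\|\leq(\hat\lambda_q+\varepsilon)\varphi(z)\text{ for all }q\in\Gamma,\ z\in Z_a\big\}.$$
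They do not depend on the actual values of the $\xi_a$.

Suppose that the chosen state is the true one and that $\Gamma$ is the set of good futures. Then $\xi_a\in K_a$ for every $a$. Suppose also that $q\in\Gamma$ visits $Z_a$, with breakpoint $z$. Then $\|\nu(z)\|\geq(\hat\lambda_q-\varepsilon)\varphi(z)$. A unit vector attaining this norm has a coordinate of absolute value at least $J^{-1/2}$. Moving that coordinate of $\xi_a$ by $\rho:=C\varepsilon(T/L)^{3/2}$, with the appropriate sign, raises the norm by more than $2\varepsilon\varphi(z)$ and so leaves $K_a$. Moreover, $\Omega$ gives $|\xi_a|\leq Q:=C\sqrt\Lambda$. Thus $\xi_a\in K_a^\partial$ for every visited cell.

We have $\rho Q=O(C_3^{-3/2})$. For large $C_3$, Lemma~\ref{lem:shell} gives $2^{48}\gamma(K_a^\partial)\leq1-\gamma(K_a)$. By independence,
$$\E\prod_a\big(\1[\xi_a\in K_a]+2^{48}\,\1[\xi_a\in K_a^\partial]\big)\leq1.$$
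By Markov's inequality, the probability that all $\xi_a$ lie in $K_a$ and at least $r/24$ of them lie in $K_a^\partial$ is at most $2^{-2r}$. A union bound over the $2^\mu$ states and the $2^r$ sets $\Gamma$ gives $\Pp_A(\mathcal V_o)\leq2^{\mu-r}\leq1/32$. This contradicts $\sum_o\Pp_A(\mathcal V_o)\geq1/8$.

\emph{Return to the null model.} We have shown that the error exceeds $\varepsilon$ with $\Pp_A$-probability more than $1/2$. Let $\mathcal F$ be the event that the error exceeds $\varepsilon$ and $\lambda_t\leq C\sqrt\Lambda$ for all $t\leq T$. By Lemma~\ref{lem:typical}, $\Pp_A(\mathcal F)\geq1/3$. The likelihood ratio of $\Pp_A$ to the null law $\Pp_0$ has second moment $e^{A^2}$. The Cauchy--Schwarz inequality gives $\Pp_0(\mathcal F)\geq e^{-A^2}/9\geq\Lambda^{-C}$.
\end{proof}

\section{Conclusion}

We determined, up to logarithmic factors, the memory needed to solve the least-squares slope change problem online. For any fixed number of dimensions, about $\sqrt T$ summaries of the past give the exact fit until the alarm, and no algorithm can use substantially less. Accuracy $\varepsilon$ costs $\varepsilon^{-1/3}$ until it reaches this level. Unlike a change in mean, a change in slope therefore cannot be monitored exactly in polylogarithmic memory.

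Our results leave three questions open. The logarithmic factor in the upper bound grows exponentially with $J$, so we do not know the right memory when $J$ is large. The lower bound concerns monitors that report the statistic or the fit, and it does not cover those that report only the alarm time. Finally, it bounds memory and not time, so an exact update may be possible in polylogarithmic time.

\end{document}
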